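# Exact Distribution-Free Thresholding Based on Positive, Negative, and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

If the threshold of a classifier is set at an order statistic of negative scores, its false positive rate follows a Beta law, whatever the data distribution. In contrast, the *PNU risk* uses unlabeled data to evaluate a fixed classifier more accurately, but its sampling law depends on the distribution. In this paper, we ask whether unlabeled data can make the false positive rate more concentrated while its law remains *exactly* known. We show that they can, and that all three kinds of data are needed: if one is missing, only mixtures of the classical Beta laws are attainable. With $n_\mathrm{P}$ positive, $n_\mathrm{N}$ negative, and $n_\mathrm{U}$ unlabeled samples, the optimal mean squared error improves from order $n_\mathrm{N}^{-1}$ to order $n_\mathrm{N}^{-2}+(n_\mathrm{N}+\min\{n_\mathrm{P},n_\mathrm{U}\})^{-1}$. We also find the leading constant whenever one term dominates. For the second term, it is given by the minimax variance of the PNU estimator.

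## 1 Introduction

A trained classifier often has to operate at a prescribed false positive rate $\alpha$. The standard method places the threshold at an order statistic of held-out negative scores. The resulting false positive rate is random, but has the same Beta law for every continuous score distribution (Wilks, 1941). This fact underlies the conditional guarantees of split conformal prediction (Vovk, 2012) and the Neyman–Pearson umbrella algorithm (Tong et al., 2018). Accuracy $\varepsilon$ requires order $\varepsilon^{-2}$ negative samples. Moreover, Robbins (1944) showed under regularity conditions that order statistics are the only distribution-free tolerance limits based on one sample.

Several methods use other data for calibration: a contaminated sample together with a clean one (Liu et al., 2018), noisy labels (Sesia et al., 2023), imputed labels (Einbinder et al., 2024), or synthetic data (Bashari et al., 2025). They give bounds on the error rate, while its law generally depends on the unknown distribution.

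In a separate line of work, Sakai et al. (2017) combined the supervised risk with the positive-unlabeled risk of du Plessis et al. (2014). Their *PNU risk* is unbiased and can have smaller variance than the supervised risk, given only the class-prior. Hirose et al. (2026) showed that, for symmetric losses, it is variance-optimal among linear rewritings of the risk. These variance results concern a classifier fixed in advance, and the size of the gain depends on the distribution. It is natural to ask for more: *can unlabeled data improve the chosen classifier itself, in a way that is exactly the same for every distribution?*

In this paper, we answer this question for the choice of a threshold. We let negative data supply the candidate thresholds, and we use positive and unlabeled data to measure them. The measurements are randomized so that the positive distribution cancels from their entire law. With enough positive and unlabeled data, order $\varepsilon^{-1}$ negative samples then suffice. We prove matching lower bounds, which hold even if only one tail probability has to be exact. We also show that the randomization can be done with no first-order loss of efficiency.

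## 2 Background

In this section, we formulate the problem and recall order-statistic thresholds and the PNU risk.

### 2.1 Notation

Let $g$ be a decision function trained on separate data. We call $-g(\boldsymbol{x})$ the *score* and classify $\boldsymbol{x}$ as positive if its score is at most a threshold $t$. We observe independent i.i.d. samples of positive (P), negative (N), and unlabeled (U) scores. Their sizes are $n_\mathrm{P},n_\mathrm{N},n_\mathrm{U}\ge0$, and their distribution functions are

$$F_\mathrm{P},\qquad F_\mathrm{N},\qquad F_\mathrm{U}=\theta_\mathrm{P}F_\mathrm{P}+\theta_\mathrm{N}F_\mathrm{N}.$$

The class-priors $\theta_\mathrm{P}\in(0,1)$ and $\theta_\mathrm{N}=1-\theta_\mathrm{P}$ are known. We assume only that $F_\mathrm{P}$ and $F_\mathrm{N}$ are continuous, which can be enforced by adding small noise to the scores. Fix $\alpha\in(0,1)$ and write

$$n:=n_\mathrm{N},\qquad m:=\min\{n_\mathrm{P},n_\mathrm{U}\},\qquad \kappa:=\min\{\alpha,1-\alpha\}.$$

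A *rule* $\tau\in[-\infty,\infty]$ is a measurable function of the scores and an independent random seed. Its false positive rate is $F_\mathrm{N}(\tau)$. We call a rule

- *exact* if $\Pr(F_\mathrm{N}(\tau)>\alpha)$ is the same for all $(F_\mathrm{P},F_\mathrm{N})$;
- *distribution-free* if the whole law of $F_\mathrm{N}(\tau)$ is the same for all $(F_\mathrm{P},F_\mathrm{N})$.

Let $v_\mathrm{all}\le v_\mathrm{ex}\le v_\mathrm{df}$ be the values of

$$\inf_\tau\ \sup_{F_\mathrm{P},F_\mathrm{N}}\mathrm{E}[(F_\mathrm{N}(\tau)-\alpha)^2]$$

over all rules, exact rules, and distribution-free rules, respectively. The symbol $\asymp$ hides positive constants depending only on $\alpha$ and $\theta_\mathrm{P}$, and $\sim$ means that the ratio tends to one.

### 2.2 Thresholding from N Data

Let $S_1<\dots<S_n$ be the ordered negative scores, with $S_0=-\infty$ and $S_{n+1}=\infty$. The variables $V_i:=F_\mathrm{N}(S_i)$ are uniform order statistics, with $V_0=0$ and $V_{n+1}=1$. Thus $\tau=S_i$ is distribution-free with law $\mathrm{Beta}(i,n+1-i)$, read as a point mass for $i\in\{0,n+1\}$. For $i=\lceil n\alpha\rceil$, the mean squared error is asymptotic to

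$$\psi_\mathrm{N}:=\alpha(1-\alpha)/n.$$

### 2.3 PNU Risk

For the zero-one loss and a weight $\gamma\in[0,1]$, the empirical PNU risk of Sakai et al. (2017) at threshold $t$ equals $\theta_\mathrm{P}(1-\widehat F_\mathrm{P}(t))+\theta_\mathrm{N}\widehat F^\gamma(t)$. Here hats denote empirical distribution functions, and

$$\widehat F^\gamma(t):=(1-\gamma)\widehat F_\mathrm{N}(t)+\gamma\,\frac{\widehat F_\mathrm{U}(t)-\theta_\mathrm{P}\widehat F_\mathrm{P}(t)}{\theta_\mathrm{N}}\tag{1}$$

is the PNU estimator of the false positive rate. If $F_\mathrm{N}(t)=\alpha$ and $F_\mathrm{P}(t)=p$, its variance is $(1-\gamma)^2\psi_\mathrm{N}+\gamma^2\psi_\mathrm{PU}(p)$, where

$$\psi_\mathrm{PU}(p):=\frac1{\theta_\mathrm{N}^2}\left(\frac{\theta_\mathrm{P}^2\,p(1-p)}{n_\mathrm{P}}+\frac{u(1-u)}{n_\mathrm{U}}\right),\qquad u=\theta_\mathrm{P}p+\theta_\mathrm{N}\alpha.$$

Put $\psi_\mathrm{PU}:=\max_{p\in[0,1]}\psi_\mathrm{PU}(p)$. The worst-case variance is minimized at $\gamma^*=\psi_\mathrm{N}/(\psi_\mathrm{N}+\psi_\mathrm{PU})$, where it equals

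$$\psi:=(1/\psi_\mathrm{N}+1/\psi_\mathrm{PU})^{-1}.$$

We set $\psi_\mathrm{N}=\infty$ if $n=0$, and $\psi_\mathrm{PU}(p)=\infty$ if $m=0$. Since $\psi_\mathrm{PU}\asymp1/m$, we have

$$1/\psi\asymp n+m.\tag{2}$$

## 3 Thresholding Based on P, N, and U Data

In this section, we construct distribution-free rules that use all three samples.

### 3.1 Probes

A first idea is to solve $\widehat F^\gamma(t)=\alpha$. However, $F_\mathrm{P}$ cancels only from the mean of Eq. (1), and we need it to cancel from the whole law.

An *$(a,b)$-probe* is a randomized map from counts $X\in\{0,\dots,a\}$ and $Y\in\{0,\dots,b\}$ to a real output $W$, with the following property. For independent $X\sim\mathrm{Bin}(a,p)$ and $Y\sim\mathrm{Bin}(b,u)$, the law of $W$ depends on $(p,u)$ only through

$$z=(u-\theta_\mathrm{P}p)/\theta_\mathrm{N}.$$

To *apply* the probe at $t$, we take $a$ unused P scores and $b$ unused U scores, and count those that are at most $t$. Then $z=F_\mathrm{N}(t)$. We call a probe *normalized* if its mean, as a function of $z$, has value $\alpha$ and derivative $1$ at $z=\alpha$.

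The simplest example uses a standard operation on coins from the Bernoulli factory literature (Keane & O'Brien, 1994; Nacu & Peres, 2005). For $a=b=1$, take the bit $Y$ with probability $1/(1+\theta_\mathrm{P})$, and the bit $1-X$ otherwise. The result is $1$ with probability

$$\frac{u+\theta_\mathrm{P}(1-p)}{1+\theta_\mathrm{P}}=\frac{\theta_\mathrm{P}+\theta_\mathrm{N}z}{1+\theta_\mathrm{P}}.\tag{3}$$

Output $W=1/\theta_\mathrm{N}$ in that case, and $W=-\theta_\mathrm{P}/\theta_\mathrm{N}$ otherwise. This *coin probe* has mean $z$ and satisfies $|W-\alpha|\le1/\theta_\mathrm{N}$. It is essential that the output does not reveal which sample supplied the bit.

A *probing rule* applies probes at some of the $S_i$ and finally returns one of the $S_i$. It chooses each index $i$ using only earlier probe outputs and independent randomness.

### 3.2 Rank Search

We run stochastic approximation (Robbins & Monro, 1951) on the ranks of the negative scores. Let $\Pi$ be the projection onto $[0,1]$ and let $y_1=\alpha$. For $k=1,\dots,K$, apply the coin probe at $S_{\lceil ny_k\rceil}$ to obtain $W_k$, and set

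$$y_{k+1}=\Pi\Big(y_k-\frac{6}{k+2}(W_k-\alpha)\Big).$$

*Rank search* returns $S_{\lceil n\bar y\rceil}$, where $\bar y:=y_{K+1}$.

### 3.3 PNU Thresholding

To attain the best constant, we add one correction step. After a rank search, apply a normalized probe $H$ times at $S_{\lceil n\bar y\rceil}$, and let $\overline W$ be the average output. Since $\bar y$ is within $1/n$ of $\widehat F_\mathrm{N}(S_{\lceil n\bar y\rceil})$, the analogue of Eq. (1) is $(1-\gamma)\bar y+\gamma\overline W$. For a deterministic shift $s$, *PNU thresholding* returns

$$\tau=S_{\lceil n\Pi(\widetilde y)\rceil},\qquad \widetilde y:=\bar y+\alpha+s-\big((1-\gamma)\bar y+\gamma\overline W\big).\tag{4}$$

### 3.4 Practical Implementation

After sorting, rank search takes $O(K)$ operations. The law of a distribution-free rule can be computed in advance by taking $F_\mathrm{P}=F_\mathrm{N}$ uniform. Hence no validation data are needed to tune the rule or to check that it beats the order statistic. Choosing at random between two such rules preserves the property, so a target mean or tail probability can be met with equality.

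## 4 Theoretical Analyses

In this section, we first determine which samples are needed, and then derive the optimal rate and constants. The proofs are given in Appendix A.

### 4.1 Necessity of All Three Samples

**Theorem 1.** *(a) Every probing rule is distribution-free.*

*(b) If any of $n_\mathrm{P},n_\mathrm{N},n_\mathrm{U}$ is zero, the laws attained by distribution-free rules are exactly the mixtures of $\mathrm{Beta}(i,n+1-i)$, $0\le i\le n+1$.*

Theorem 1(b) is a version of the theorem of Robbins (1944) that allows randomization and a second sample. Adding only P data or only U data to the N data changes nothing. P and U data alone, although they estimate $F_\mathrm{N}$ consistently, allow only the false positive rates $0$ and $1$.

### 4.2 Error Bounds

**Theorem 2.** *For all sample sizes,*

$$v_\mathrm{ex}\asymp v_\mathrm{df}\asymp\frac1{(n_\mathrm{N}+1)^2}+\frac1{n_\mathrm{N}+\min\{n_\mathrm{P},n_\mathrm{U}\}+1}.$$

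*The rate is attained by rank search with $K=m$ if $m>n\ge1$, and by $S_{\lceil n\alpha\rceil}$ otherwise.*

Theorem 2 shows that P and U data can reduce the number of negative samples needed for accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$, and no further. It also shows that fixing the whole law costs no more than fixing one probability, up to a constant.

### 4.3 Variance Reduction

The coin probe discards information. Some loss might seem unavoidable, because a probe must have the same law for all values of the nuisance parameter $p$. The next theorem shows that a probe can nevertheless match the worst-case variance of the ordinary PU estimator.

**Theorem 3.** *Let $a,b$ be positive integers and let $\varepsilon>0$. For every sufficiently large integer $L$, there is a normalized $(aL,bL)$-probe whose variance at $z=\alpha$ is at most $(1+\varepsilon)\psi_\mathrm{PU}$, where $\psi_\mathrm{PU}$ is evaluated at $(n_\mathrm{P},n_\mathrm{U})=(aL,bL)$. It has finitely many output values, whose probabilities are polynomials in $z$.*

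The idea is to add just enough noise to raise the variance to a constant level. This removes $p$ approximately, and a polynomial construction then removes it exactly. Using this probe in Eq. (4) gives part (a) of our main result.

**Theorem 4.** *Fix $\alpha$ and $\theta_\mathrm{P}$.*

*(a) If $n\to\infty$ and $m/n^2\to0$, then*

$$v_\mathrm{all}\sim v_\mathrm{ex}\sim v_\mathrm{df}\sim\psi.$$

*This value is attained by distribution-free rules for which $\mathrm{E}[F_\mathrm{N}(\tau)]=\alpha$ and $(F_\mathrm{N}(\tau)-\alpha)/\sqrt\psi$ converges in law to $N(0,1)$. For each $\delta\in(0,1)$, there are also distribution-free rules with $\Pr(F_\mathrm{N}(\tau)>\alpha)=\delta$ and limit law $N(-q_\delta,1)$, where $q_\delta$ is the upper $\delta$-quantile of $N(0,1)$.*

*(b) If $m/(n+1)^2\to\infty$, then*

$$v_\mathrm{ex}\sim v_\mathrm{df}\sim d_n:=\mathrm{E}\Big[\min_{0\le i\le n+1}(V_i-\alpha)^2\Big]=\int_0^\kappa2r(1-2r)^n\,\mathrm{d}r.$$

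*Moreover, $d_n\sim1/(2n^2)$ as $n\to\infty$.*

Theorem 4(a) transfers the variance reduction of the PNU risk from an estimate to the chosen classifier. In Neyman–Pearson classification, the safety margin below $\alpha$ shrinks from $q_\delta\sqrt{\psi_\mathrm{N}}$ to $q_\delta\sqrt\psi$, while the violation probability remains exactly $\delta$. Theorem 4(b) says that, with abundant P and U data, the best exact rule matches an oracle that picks the best of the $S_i$.

### 4.4 Exact vs. Unrestricted Thresholding

The plug-in rule $\tau=\inf\{t:\widehat F^\gamma(t)\ge\alpha\}$ satisfies $|F_\mathrm{N}(\tau)-\alpha|\le\sup_t|\widehat F^\gamma(t)-F_\mathrm{N}(t)|$. For a sample of size $N$, we have $\Pr(\sup|\widehat F-F|>x)\le2e^{-2Nx^2}$ (Massart, 1990). Taking $\gamma\in\{0,1\}$ therefore gives $v_\mathrm{all}=O(1/(n+m+1))$; for $\gamma=1$, this is the approach of Liu et al. (2018).

Consequently, the price of exactness $v_\mathrm{ex}/v_\mathrm{all}$ tends to one in the regime of Theorem 4(a), and to infinity in that of Theorem 4(b). This comparison concerns worst-case errors. At a favorable distribution, an unrestricted rule can have error below $\psi$.

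## 5 Numerical Examples

In this section, we evaluate two cases in closed form. No simulations are reported.

**One P sample and one U sample:** Let $n=2$ and $\alpha=1/2$. Both $S_1$ and $S_2$ have mean squared error $1/12$. By Theorem 1, no distribution-free rule does better if P or U data are missing. Now apply the coin probe at $S_1$, and return $S_1$ if the bit is $1$ and $S_2$ otherwise. The variable $\Delta=(V_1-\frac12)^2-(V_2-\frac12)^2$ has mean zero, and

$$\mathrm{E}[V_1\Delta]=\tfrac1{10}-\tfrac16-\tfrac15+\tfrac14=-\tfrac1{60}.$$

By Eq. (3), the error becomes $\frac1{12}-\frac{\theta_\mathrm{N}}{60(1+\theta_\mathrm{P})}$ for every distribution.

**Abundant U data:** If $n_\mathrm{U}/n_\mathrm{P}\to\infty$, then $\psi\sim\alpha(1-\alpha)/(n_\mathrm{N}+c\,n_\mathrm{P})$ with $c=4\alpha(1-\alpha)\theta_\mathrm{N}^2/\theta_\mathrm{P}^2$. Thus, in the regime of Theorem 4(a), each positive sample is worth $c$ negative samples. For $\alpha=0.05$, this is $0.19$ when $\theta_\mathrm{P}=0.5$ and about $15$ when $\theta_\mathrm{P}=0.1$.

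## 6 Conclusions

We showed that unlabeled data can concentrate the false positive rate of a classifier while its law remains exactly distribution-free. This requires positive, negative, and unlabeled data together. We determined the optimal rate for all sample sizes, and the optimal constant on both sides of the transition at $\min\{n_\mathrm{P},n_\mathrm{U}\}\asymp n_\mathrm{N}^2$. The constant at the transition remains open. Exactness relies on a known class-prior, and we have not quantified the block length $L$ in Theorem 3. Efficient probes of small size would be useful in practice.

## A Proofs of Theorems

Below, $\|\cdot\|_k$ is the $L^k$ norm of a random variable, and $C$ denotes constants independent of the sample sizes.

### A.1 Proof of Theorem 1

For (a), condition on the N data and all earlier steps. A probe applied at $S_i$ receives independent binomial counts with parameters $F_\mathrm{P}(S_i)$ and $F_\mathrm{U}(S_i)$, so its output law depends only on $V_i$. By induction, the conditional law of the returned index, given the N data, is a fixed function of $(V_1,\dots,V_n)$. The law of this vector does not depend on $(F_\mathrm{P},F_\mathrm{N})$, which proves (a).

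For (b), fix $0<t_1<t_2<1$ and let $J=(t_1,t_2]$. A *three-cell pair* is a pair $(F_\mathrm{P},F_\mathrm{N})$ supported on $[0,1]$ whose densities are constant on each of $[0,t_1]$, $J$, and $(t_2,1]$. We need the following lemma.

**Lemma 5.** *Let $\tau$ be exact. Under any three-cell pair, almost surely, $\tau\in J$ implies that $J$ contains a negative score.*

*Proof.* The density of $F_\mathrm{U}$ is also constant on each cell. Hence the conditional law of the data, given the nine cell counts, does not depend on the cell masses. In particular, $\Pr(\tau>t)$ is a polynomial in the masses.

Give $F_\mathrm{P}$ the masses $(\frac13,\frac13,\frac13)$ and let $0<h<\kappa$. If $F_\mathrm{N}$ has masses $(\alpha,h,1-\alpha-h)$, the event $\{F_\mathrm{N}(\tau)>\alpha\}$ equals $\{\tau>t_1\}$. If it has masses $(\alpha-h,h,1-\alpha)$, this event equals $\{\tau>t_2\}$. By exactness, the two probabilities agree. Letting $h\to0$ gives $\Pr(\tau\in J)=0$ under the masses $(\alpha,0,1-\alpha)$.

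Under this last pair, every table of counts with no negative score in $J$ has positive probability. The conditional probability of $\tau\in J$ given any such table is therefore zero. ∎

Let $\tau$ be distribution-free with law $\mu$. Give $F_\mathrm{N}$ positive masses $(z,h,1-z-h)$. Then $\mu((z,z+h])=\Pr(\tau\in J)\le nh$ by Lemma 5. So $\mu$ has a density on $(0,1)$, and this density vanishes if $n=0$.

Now suppose $n\ge1$ and $m=0$, so there is at most one other sample. We claim that $\Pr(\tau\in J)$ can be computed as if that sample had masses $(\frac13,\frac13,\frac13)$. If it is the P sample, we simply choose $F_\mathrm{P}$ in this way. If it is the U sample, fix $F_\mathrm{N}$. As $F_\mathrm{P}$ varies, the U masses cover a nonempty relatively open subset of the simplex. The polynomial $\Pr(\tau\in J)$ is constant there, and hence on the whole simplex. This proves the claim.

Averaging over the other sample gives constants $c_{ijk}\in[0,1]$ such that

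$$\mu((z,z+h])=\sum_{i+j+k=n}c_{ijk}\frac{n!}{i!\,j!\,k!}z^ih^j(1-z-h)^k.$$

By Lemma 5, $c_{i0k}=0$. Dividing by $h$ and letting $h\to0$, we find that the density is

$$\sum_{i=0}^{n-1}c_{i,1,n-1-i}\,\frac{n!}{i!\,(n-1-i)!}z^i(1-z)^{n-1-i}.$$

This is a nonnegative combination of the $\mathrm{Beta}(i+1,n-i)$ densities, and the remaining mass lies on $\{0,1\}$. Conversely, every such mixture is attained by choosing the index $i$ at random. ∎

### A.2 Proof of Theorem 2

**Lower bound.** Apply Lemma 5 with $F_\mathrm{P}=F_\mathrm{N}$ uniform on $[0,1]$ and $J=(\alpha-r,\alpha+r]$, where $r<\kappa$. Every exact rule then satisfies $\Pr(|F_\mathrm{N}(\tau)-\alpha|\ge r)\ge(1-2r)^n$. Integration gives

$$v_\mathrm{ex}\ge d_n\ge\frac{\kappa^2}{8(n+1)^2},\tag{5}$$

where we used $(1-2r)^n\ge1/2$ for $r\le\kappa/(2n+2)$. The other term comes from the van Trees argument (see Gill & Levit, 1995).

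**Lemma 6.** *If $\psi\to0$, then $\liminf v_\mathrm{all}/\psi\ge1$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. By concavity and nonnegativity, some $p\in[\varepsilon,1-\varepsilon]$ has $\psi_\mathrm{PU}(p)\ge(1-2\varepsilon)\psi_\mathrm{PU}$. Put $u=\theta_\mathrm{P}p+\theta_\mathrm{N}\alpha$ and $r=\psi^{1/4}$.

For $|x|\le r$, consider distributions on $[-1,1]$ with constant densities on $[-1,0]$ and $(0,1]$. Let $F_{\mathrm{N},x}$ and $F_{\mathrm{P},x}$ put masses $\alpha+x$ and $p+\beta x$ on $[-1,0]$. The Fisher information of the data at $x=0$ is

$$I(0)=\frac{n}{\alpha(1-\alpha)}+\frac{n_\mathrm{P}\beta^2}{p(1-p)}+\frac{n_\mathrm{U}(\theta_\mathrm{N}+\theta_\mathrm{P}\beta)^2}{u(1-u)}.$$

Choose a minimizing $\beta\in[-\theta_\mathrm{N}/\theta_\mathrm{P},0]$. Then $I(0)=1/\psi_\mathrm{N}+1/\psi_\mathrm{PU}(p)\le1/((1-2\varepsilon)\psi)$. All masses stay away from $0$ and $1$, so $I(x)=(1+O(r))I(0)$.

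Draw $x$ from the density $\lambda(x)=r^{-1}\cos^2(\pi x/2r)$ on $[-r,r]$, whose Fisher information is $\pi^2/r^2=o(1/\psi)$. Let $\tau$ have worst-case error $v$, and put $\Delta_x=F_{\mathrm{N},x}(\tau)-\alpha$. Direct calculation gives

$$\partial_x\Delta_x=(1-|\tau|)_+\ge1-|\Delta_0|/\kappa\ge1-(|\Delta_x|+r)/\kappa.$$

The derivative of $\lambda(x)\mathrm{E}_x[\Delta_x]$ integrates to zero. Hence $\mathrm{E}[\partial_x\Delta_x]=-\mathrm{E}[\Delta_x(\lambda'/\lambda+\dot\ell_x)]$, where $\dot\ell_x$ is the derivative of the log-likelihood. The Cauchy–Schwarz inequality yields

$$1-\frac{\sqrt v+r}{\kappa}\le\sqrt{\frac{(1+o(1))\,v}{(1-2\varepsilon)\psi}}.$$

Thus $\liminf v/\psi\ge1-2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

By Lemma 6, there is $\psi_0>0$ such that $v_\mathrm{all}\ge\psi/2$ whenever $\psi\le\psi_0$. If $\psi>\psi_0$, then $n$ is bounded, and Eq. (5) gives a constant lower bound. Together with Eqs. (2) and (5), this proves the lower bound.

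**Upper bound.** The case $n=0$ is trivial, so let $n\ge1$. Let $G$ be the empirical distribution function of $V_1,\dots,V_n$, and define

$$y^*:=G(\alpha),\qquad f(y):=V_{\lceil ny\rceil},\qquad D(y):=f(y)-\alpha-(y-y^*).$$

Note that $ny^*$ has law $\mathrm{Bin}(n,\alpha)$.

**Lemma 7.** *For each $\varepsilon\in(0,1]$, there is a function $Z_\varepsilon\ge0$ of the N data such that $\|Z_\varepsilon\|_4\le C_\varepsilon/n$ and*

$$|D(y)|\le\varepsilon|y-y^*|+Z_\varepsilon\quad\text{for all }y\in[0,1].$$

*Proof.* Let $M_j^+$ and $M_j^-$ be the centered numbers of the points $V_1,\dots,V_n$ in $(\alpha,\alpha+j/n]$ and $(\alpha-j/n,\alpha]$. Put $Q=\max_{j\ge1,\pm}(|M_j^\pm|-\varepsilon j/2)_+$. A binomial variable with mean at most $j$, where $j\ge1$, has twelfth central moment at most $Cj^6$. Hence

$$\mathrm{E}[Q^4]\le\sum_{j\ge1,\pm}\frac{\mathrm{E}|M_j^\pm|^{12}}{(\varepsilon j/2)^8}\le C_\varepsilon.$$

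Comparing $v\in[0,1]$ with its two neighbors in $\alpha+\mathbb{Z}/n$ gives

$$|G(v)-y^*-(v-\alpha)|\le\tfrac\varepsilon2|v-\alpha|+(Q+2)/n.$$

At $v=f(y)$, we have $|G(v)-y|\le1/n$ and $|v-\alpha|\le|y-y^*|+|D(y)|$. Rearranging proves the claim with $Z_\varepsilon=2(Q+3)/n$. ∎

**Lemma 8.** *Rank search with $K\ge1$ steps satisfies*

$$\|\bar y-y^*\|_4+\|f(\bar y)-\alpha\|_4\le C\Big(\frac1n+\frac1{\theta_\mathrm{N}\sqrt K}\Big).$$

*Proof.* Write $e_k=y_k-y^*$, $\eta=6/(k+2)\le2$, $Z=Z_{1/2}$, and $B=1/\theta_\mathrm{N}$. The projection does not increase the distance to $y^*$, so

$$e_{k+1}^4\le e_k^4-4\eta e_k^3(W_k-\alpha)+8\eta^2B^2e_k^2+3\eta^4B^4.$$

Given the N data and the past, $W_k$ has mean $f(y_k)$. By Lemma 7,

$$e_k(f(y_k)-\alpha)\ge e_k^2/2-Z|e_k|\ge e_k^2/4-Z^2.$$

Also, $e_k^2(4Z^2+8\eta B^2)\le e_k^4/2+16Z^4+64\eta^2B^4$. Therefore

$$\mathrm{E}[e_{k+1}^4]\le\frac{k-1}{k+2}\mathrm{E}[e_k^4]+16\eta\,\mathrm{E}[Z^4]+70\eta^3B^4.$$

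Multiply by $k(k+1)(k+2)$ and sum over $k\le K$. The sum telescopes and gives $\mathrm{E}[e_{K+1}^4]\le32\,\mathrm{E}[Z^4]+CB^4/K^2$. Finally, $|f(\bar y)-\alpha|\le\frac32|e_{K+1}|+Z$. ∎

If $m>n$, Lemma 8 with $K=m$ gives the upper bound. If $m\le n$, Lemma 7 gives $\|f(\alpha)-\alpha\|_2\le2\|\alpha-y^*\|_2+C/n\le C/\sqrt n$, which suffices. ∎

### A.3 Proof of Theorem 3

For $(p,u)\in[0,1]^2$, define

$$s^2(p,u):=\frac1{\theta_\mathrm{N}^2}\Big(\frac{\theta_\mathrm{P}^2\,p(1-p)}a+\frac{u(1-u)}b\Big).$$

Let $\sigma^2$ be its maximum on the segment $z=\alpha$, so that $\psi_\mathrm{PU}=\sigma^2/L$. Put $\xi=\sqrt L(z-\alpha)$. Let $\hat z,\hat\xi,\hat s^2$ be the values of $z,\xi,s^2$ at $(\hat p,\hat u)=(X/(aL),Y/(bL))$.

On polynomials in $(p,u)$ of degree at most $L$, define the linear map

$$T[p^ju^k]:=\frac{(X)_j\,(Y)_k}{(aL)_j\,(bL)_k},$$

where $(x)_j$ is the falling factorial. Then $T[\pi]$ is an unbiased estimator of $\pi(p,u)$. We seek polynomials in $z$ whose images under $T$ are valid probabilities for *all* counts. Let $E_L(x)=\sum_{k\le L}x^k/k!$.

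**Lemma 9.** *Fix $A>0$. As $L\to\infty$, uniformly over $|\omega|\le A$ and all counts,*

$$T[E_L(\mathrm{i}\omega\xi)]=\exp(\mathrm{i}\omega\hat\xi+\omega^2\hat s^2/2)+o(1).$$

*Proof.* Consider $N$ bits $x_1,\dots,x_N$ with average $\bar x$. Let $\mu_j$ be the average of $\prod_{l\in I}(x_l-\bar x)$ over the sets $I$ of size $j$. We bound $\mu_j$ by Cauchy's estimate, a device also used by Han & Niles-Weed (2024). We have

$$\Phi(w):=\prod_{l=1}^N\big(1+w(x_l-\bar x)\big)=\sum_j\binom Nj\mu_jw^j.$$

For real $y$, $|1+wy|^2\le\exp(2y\operatorname{Re}w+y^2|w|^2)$. Hence $|\Phi(w)|\le e^{N|w|^2/8}$. Cauchy's estimate on $|w|^2=4j/N$, together with $\binom Nj\ge(N/j)^j$, gives

$$|\mu_j|\le(j/N)^{j/2}.\tag{6}$$

Moreover, $\Phi(w/\sqrt N)-e^{-w^2\bar x(1-\bar x)/2}\to0$ uniformly over $|w|\le1$ and the bits. Writing $[w^j]$ for the coefficient of $w^j$, we obtain for each fixed $j$, uniformly over the bits,

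$$N^{j/2}\mu_j/j!=[w^j]\,e^{-w^2\bar x(1-\bar x)/2}+o(1).\tag{7}$$

Now fix the counts and regard them as sums of bits. By multilinearity, $T[(p-\hat p)^j(u-\hat u)^k]$ is $\mu_j$ for the P bits times $\mu_k$ for the U bits. Let $M_k=T[(\xi-\hat\xi)^k]/k!$. The binomial theorem and Eqs. (6) and (7) give

$$|M_k|\le\Big(\frac{2e}{\theta_\mathrm{N}\sqrt k}\Big)^k\quad(1\le k\le L),\qquad M_k=[w^k]\,e^{-w^2\hat s^2/2}+o(1)\quad(k\text{ fixed}).\tag{8}$$

Taylor expansion at $\hat\xi$ yields

$$T[E_L(\mathrm{i}\omega\xi)]=\sum_{k=0}^LE_{L-k}(\mathrm{i}\omega\hat\xi)\,(\mathrm{i}\omega)^kM_k.$$

Here $|\omega\hat\xi|\le R:=A\sqrt L/\theta_\mathrm{N}$. For $k>L/2$, we use $|E_{L-k}(\mathrm{i}\omega\hat\xi)|\le e^R$, and by Eq. (8) these terms sum to $o(1)$. For $k\le L/2$, we have uniformly

$$|E_{L-k}(\mathrm{i}\omega\hat\xi)-e^{\mathrm{i}\omega\hat\xi}|\le\frac{R^{L-k+1}}{(L-k+1)!}=o(1).$$

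The bound in Eq. (8), multiplied by $A^k$, is summable, and $\hat s^2$ is bounded. We may therefore replace each $M_k$ by its approximation in Eq. (8), with total error $o(1)$ uniformly. Summing the resulting series proves the lemma. ∎

**Step 1: a smooth target law.** Choose $\rho$ with $\sigma^2<\rho^2<(1+\varepsilon)\sigma^2$, and let $Z$ be standard normal. The ratio $\mathrm{E}[q(\rho Z)^2]/(\mathrm{E}[q(\rho Z)Z/\rho])^2$ equals $\rho^2$ for $q(x)=x$. By $L^2$ approximation, it is below $(1+\varepsilon)\sigma^2$ for some step function $q=\sum_{j=1}^Jw_j\mathbf 1_{I_j}$ with disjoint bounded intervals $I_j$.

Let $\chi_j$ be the convolution of $\mathbf 1_{I_j}$ with the Fejér density $(1-\cos Ax)/(\pi Ax^2)$. Then $\chi_j\ge0$, $\sum_j\chi_j\le1$, and

$$\chi_j(x)=\int_{-A}^Ae^{\mathrm{i}\omega x}\widetilde\chi_j(\omega)\,\mathrm{d}\omega$$

for a continuous function $\widetilde\chi_j$. Put $\varphi_j(x)=\mathrm{E}[\chi_j(x+\rho Z)]$, so that $\varphi_j'(0)=\mathrm{E}[\chi_j(\rho Z)Z/\rho]$. As $A\to\infty$, $\chi_j\to\mathbf 1_{I_j}$ boundedly and almost everywhere. We can thus fix a large $A$, and then a small $\nu>0$, such that with $c=1-(J+1)\nu>0$,

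$$\frac{\sum_jw_j^2(\nu+c\,\varphi_j(0))}{\big(c\sum_jw_j\varphi_j'(0)\big)^2}<(1+\varepsilon)\sigma^2.\tag{9}$$

**Step 2: polynomial probabilities.** Let $\pi_j(z)$ be the Taylor polynomial of degree $L$ of $\varphi_j(\sqrt L(z-\alpha))$ at $\alpha$. Equivalently,

$$\pi_j(z)=\int_{-A}^AE_L(\mathrm{i}\omega\xi)\,e^{-\rho^2\omega^2/2}\,\widetilde\chi_j(\omega)\,\mathrm{d}\omega.$$

By Lemma 9, uniformly over the counts,

$$T[\pi_j]=\int_{-A}^Ae^{\mathrm{i}\omega\hat\xi}\,e^{-(\rho^2-\hat s^2)\omega^2/2}\,\widetilde\chi_j(\omega)\,\mathrm{d}\omega+o(1).$$

There are two cases.

- If $\hat s^2\le\rho^2$, the integral equals $\mathrm{E}_Z[\chi_j(\hat\xi+\sqrt{\rho^2-\hat s^2}\,Z)]$. These numbers are nonnegative and sum to at most one.
- If $\hat s^2>\rho^2$, then $|\hat z-\alpha|$ is bounded away from zero, because the compact set $\{s^2\ge\rho^2\}$ misses the segment $z=\alpha$. Thus $|\hat\xi|\to\infty$, and the integral tends to zero by the Riemann–Lebesgue lemma. The convergence is uniform, since the functions multiplying $e^{\mathrm{i}\omega\hat\xi}$ lie in a compact subset of $L^1[-A,A]$.

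Hence $T[\pi_j]\ge-o(1)$ and $\sum_jT[\pi_j]\le1+o(1)$ for all counts. For large $L$, the numbers $\nu+c\,T[\pi_j]$ are therefore nonnegative and sum to at most one.

**Step 3: the probe.** Given the counts, output $w_j$ with probability $\nu+c\,T[\pi_j]$, and output $0$ with the remaining probability. By unbiasedness, outcome $j$ has unconditional probability exactly $\nu+c\,\pi_j(z)$. So this map is a probe.

At $z=\alpha$, its second moment is the numerator of Eq. (9), and its mean has derivative $\sqrt L\,c\sum_jw_j\varphi_j'(0)\neq0$. An affine transformation of the output makes the probe normalized, with variance at most $(1+\varepsilon)\sigma^2/L$. ∎

### A.4 Proof of Theorem 4

**Part (a).** The lower bound is Lemma 6. Each remaining claim says that the infimum, over a class of rules, of a distance to the stated limits tends to zero. We may therefore pass to subsequences and assume one of two cases:

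1. $m/n$ is bounded away from zero, and $(m/n_\mathrm{P},m/n_\mathrm{U})$ converges to some $(x_\mathrm{P},x_\mathrm{U})$;
2. $m/n\to0$.

In both cases, $1/n=o(\sqrt\psi)$ by Eq. (2). Since the parameter in Lemma 7 can be arbitrarily small, any random $y\in[0,1]$ satisfies

$$\|y-y^*\|_2=O(\sqrt\psi)\ \Longrightarrow\ \|D(y)\|_2=o(\sqrt\psi).\tag{10}$$

In the first case, $\psi$ has order $1/m$, and $m\psi_\mathrm{PU}$ converges to a positive limit $\sigma_0^2$. Fix $\varepsilon>0$. Choose positive integers $a,b$ and a real $\lambda>0$ such that $1/(\lambda a)>x_\mathrm{P}$ and $1/(\lambda b)>x_\mathrm{U}$. By making both gaps small, we ensure $\sigma^2/\lambda\le(1+\varepsilon)\sigma_0^2$, with $\sigma^2$ as in Appendix A.3.

Fix one $L$ and one probe from Theorem 3. Use the rule in Eq. (4) with $H=\lfloor\lambda m/L\rfloor$, $\gamma=\gamma^*$, and $s=O(\sqrt\psi)$. The strict inequalities leave enough P and U data for a rank search with $K$ proportional to $m$. With $\bar z=f(\bar y)$, Lemma 8 gives

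$$\|\bar y-y^*\|_4+\|\bar z-\alpha\|_4=O(\sqrt\psi).$$

Write $\overline W=\bar z+B+\zeta$, where $\zeta$ is $\overline W$ minus its conditional mean given the N data and the search. The probe is normalized, and its mean and variance are polynomials in $z$. Hence $|B|\le C(\bar z-\alpha)^2$, so that $\|B\|_2=O(\psi)$, and

$$\mathrm{E}[\zeta^2]\le\frac{(1+\varepsilon)\sigma^2/L+C\,\mathrm{E}|\bar z-\alpha|}{H}\le\big((1+\varepsilon)^2+o(1)\big)\psi_\mathrm{PU}.$$

Substituting $\bar z=\alpha+\bar y-y^*+D(\bar y)$ into Eq. (4) gives

$$\widetilde y-y^*=s+\Lambda-\gamma(D(\bar y)+B),\qquad\Lambda:=(1-\gamma)(\alpha-y^*)-\gamma\zeta.$$

The two terms of $\Lambda$ are centered and uncorrelated. By Eq. (10) and the choice of $\gamma^*$,

$$\|\widetilde y-y^*-s-\Lambda\|_2=o(\sqrt\psi),\qquad\mathrm{E}[\Lambda^2]\le\big((1+\varepsilon)^2+o(1)\big)\psi.\tag{11}$$

Conditionally, $\zeta$ is an average of $H$ bounded i.i.d. variables, whose variance converges in probability to a positive constant. The conditional central limit theorem for $\zeta$ and the binomial one for $y^*$ show that $\Lambda/\|\Lambda\|_2$ converges in law to $N(0,1)$.

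In the second case, take $\gamma=0$ and use no probes, so that $\widetilde y=\alpha+s$. Since $\psi\sim\psi_\mathrm{N}$, Eq. (11) and the normal limit hold with $\Lambda=\alpha-y^*$.

In both cases, the projection does not increase the distance to $y^*$. Moreover,

$$\mathrm{E}|\Pi(\widetilde y)-\widetilde y|\le\mathrm{E}[(\widetilde y-\alpha)^2]/\kappa=O(1/n)=o(\sqrt\psi).$$

Since $F_\mathrm{N}(\tau)-\alpha=\Pi(\widetilde y)-y^*+D(\Pi(\widetilde y))$, Eqs. (10) and (11) yield

$$\|F_\mathrm{N}(\tau)-\alpha\|_2\le\|s+\Lambda\|_2+o(\sqrt\psi),\qquad\|F_\mathrm{N}(\tau)-\alpha-s-\Lambda\|_1=o(\sqrt\psi).$$

Taking $s=0$ shows that $\limsup v_\mathrm{df}/\psi\le(1+\varepsilon)^2$. By Lemma 6, it also shows that $\liminf\mathrm{E}[\Lambda^2]/\psi\ge1$.

For large $n$, the shifts $s=\pm\varepsilon\sqrt\psi$ give means on opposite sides of $\alpha$. These means do not depend on the distribution, so a suitable mixture of the two rules has mean exactly $\alpha$. Likewise, the shifts $s=(-q_\delta\pm\varepsilon)\|\Lambda\|_2$ give violation probabilities on opposite sides of $\delta$, and a mixture gives exactly $\delta$. For the finitely many initial terms of the sequence, mix the rules $\pm\infty$ instead. Letting $\varepsilon\to0$ sufficiently slowly proves all claims of (a).

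**Part (b).** The two expressions for $d_n$ agree because $\Pr(\min_i|V_i-\alpha|>r)$ equals $(1-2r)^n$ for $r<\kappa$ and vanishes for $r\ge\kappa$. Extending the integral to $1/2$ changes it by an exponentially small amount and gives $1/(2(n+1)(n+2))$.

The lower bound is Eq. (5). For $n=0$, it is attained by one of the rules $\pm\infty$.

For $n\ge1$, run rank search with $K=\lfloor m/2\rfloor$ and put $i_0=\lceil n\bar y\rceil$. Let $i^*$ minimize $|V_i-\alpha|$, so that $|i^*-ny^*|\le1$. Lemma 8 gives $\|i_0-i^*\|_4\le C$ and $\|V_{i_0}-\alpha\|_4\le C/n$.

Fix an integer $R\ge1$. At each $S_i$ with $|i-i_0|\le R$, apply the coin probe $\lfloor m/(4R+2)\rfloor$ times. Return the $S_i$ whose average output is closest to $\alpha$. Let $\mathcal{E}$ be the largest absolute error of these averages. Then $\|\mathcal{E}\|_2=O(R/\sqrt m)=o(1/n)$, and

$$|F_\mathrm{N}(\tau)-\alpha|\le|V_{i^*}-\alpha|+|V_{i_0}-\alpha|\,\mathbf 1\{|i_0-i^*|>R\}+2\mathcal{E}.$$

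By the Hölder and Markov inequalities, the middle term has $L^2$ norm at most $C/(nR)$. This is a probing rule, so

$$\sqrt{v_\mathrm{df}}\le\sqrt{d_n}+C/(nR)+o(1/n).$$

By Eq. (5), $n\sqrt{d_n}$ is bounded away from zero. Since $R$ is arbitrary, $v_\mathrm{df}\sim d_n$. ∎
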